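# Model rankings under variable transformations in consistent loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract**: Transforming predictions and realizations inside a loss function can reverse the ranking of two models. We ask how one can tell, from a test set, that no monotone transformation does so. We answer this question for every strictly convex Bregman or expectile loss function, without smoothness assumptions. There are exactly two cases, separated by the asymmetry of the loss. (a) If an asymmetry index is infinite, the ranking survives all transformations if and only if a two-threshold table of error counts is ordered entry by entry. The same table gives the worst-case skill score. (b) If the index is finite, the question is coNP-hard, and any fixed list of transformations that detects all reversals has superpolynomial length. The squared error loss belongs to the second case, where the exact criterion is the copositivity of a matrix. In particular, it is coNP-complete to decide whether the Nash-Sutcliffe efficiency of a model is nonnegative under every increasing transformation. The Poisson and gamma deviances are hard for increasing transformations and become easy once decreasing ones are also admitted.

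**Keywords**: Bregman loss; copositive matrix; forecast dominance; Murphy diagram; skill score.

## 1. Introduction

Point predictions support decisions throughout science and engineering, and competing models are usually ranked by their average loss on a test set [1]. When the variable of interest is skewed, the prediction $z$ and the realization $y$ are often passed through a transformation $g$, such as the logarithm or the square root, before a base loss $S$ is applied [2].

Tyralis and Papacharalampous [3] determined what the loss $S(g(z),g(y))$ elicits. Bregman and expectile base losses lead to $g$-transformed expectations and $g$-transformed expectiles. In their housing application, three power transformations select three different best models on the same test set. Ideally, $g$ is fixed in advance. Users of a model need not agree on it, however, and this raises a question. *Given a base loss and a test set, when does the ranking of two models hold for every transformation, and can this be checked?*

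For the quantile loss, the answer follows from the Murphy diagrams of Ehm et al. [4]. The transformed loss is linear in $g$, so it suffices to inspect one threshold at a time. For Bregman and expectile losses, Murphy diagrams vary the base loss while the scale stays fixed. They do not cover a fixed base loss on a varying scale, because the dependence on $g$ is then nonlinear.

We settle this case through three contributions:

a. An exact criterion: When an asymmetry index of the base loss is infinite, pairs of thresholds decide the ranking and give the worst-case skill score (Theorem 2).

b. A matching obstruction: For every other base loss the problem is coNP-hard. Moreover, without any complexity assumption, no list of polynomially many transformations decides it (Theorem 3).

c. Specific loss functions: We classify the standard families and treat the squared error loss and the Nash-Sutcliffe efficiency exactly (Theorems 4 and 5).

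Section 2 discusses related work and Section 3 sets out the notation. Section 4 states the results, which Section 5 illustrates. Sections 6 and 7 contain the discussion and conclusions. Proofs are in Appendices A and B.

## 2. Literature review

Loss functions that are consistent for the same functional can rank imperfect predictions differently [5]. Dominance under all such losses was reduced to a one-parameter family of inequalities by [4], for quantiles and expectiles. Later work gave conditions for dominance of mean forecasts [6], extended the diagrams to Huber functionals [7] and used them to study miscalibration and discrimination [8]. In each of these comparisons the target functional is fixed.

Losses whose rankings are unaffected by translations or changes of units were studied by [9]. Reversals of probabilistic forecast rankings under a nonlinear transformation were exhibited by [10]. Reversals of group means under monotone transformations, a problem that is linear in $g$, were analyzed by [11]. We know of no earlier treatment of dominance over all transformations for a fixed Bregman or expectile loss.

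Our proofs use two existing ideas. The first is the encoding of independent sets of a graph by a quadratic form, due to Motzkin and Straus [12], in its copositive version [13]. The second is the approximate symmetry of Bregman functions ([14], [15]). Its two-sided form is linked to Hölder regularity and relaxed triangle inequalities in the theory of the Monge-Ampère equation [16]. Here we need a one-sided form.

The argument starts from a decomposition of the average score, eq. (3.7), which refines the mixture representation of [4]. With unbounded asymmetry, a transformation can isolate any term of this decomposition. With bounded asymmetry, a loss that greatly exceeds the sum of its pieces must contain many pieces that interact pairwise (Lemma 3). This is the main new step, and it extends the graph encoding beyond quadratic losses.

## 3. Notation and theory of transformed loss functions

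### 3.1 Bregman and expectile loss functions

Let $J$ be an open interval and let $\varphi:J\to\mathbb R$ be strictly convex, with a fixed subgradient $\varphi'$. For $\tau\in(0,1)$, define

$$B(z,y):=\varphi(y)-\varphi(z)-\varphi'(z)(y-z),\qquad S(z,y):=|\mathbb 1(z\ge y)-\tau|\,B(z,y) \tag{3.1}$$

Up to regularity conditions, these are the strictly consistent losses for the $\tau$-expectile, with $\tau=1/2$ corresponding to the mean [1]. We have $B(z,y)>0$ for $z\neq y$. Direct expansion gives the three-point identity [17] and its special case:

$$B(a,c)=B(a,b)+B(b,c)+(\varphi'(b)-\varphi'(a))(c-b) \tag{3.2}$$

$$B(a,c)+B(c,a)=(\varphi'(c)-\varphi'(a))(c-a) \tag{3.3}$$

### 3.2 Average scores, skill scores and dominance

A test set consists of $n$ cases $(z_i,w_i,y_i)$ with positive entries. Here $\boldsymbol z$ and $\boldsymbol w$ are the predictions of two models and $\boldsymbol y$ contains the realizations.

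Let $\mathcal G^{\uparrow}$ be the class of continuous, strictly increasing functions $g:(0,\infty)\to J$. Let $\mathcal G^{\updownarrow}$ be the class of continuous, strictly monotone ones, that is, of continuous bijections onto subintervals of $J$. The symbol $\mathcal G$ stands for either class. The average score and, for $\boldsymbol w\ne\boldsymbol y$, the skill score are

$$\bar S_g(\boldsymbol z):=\frac1n\sum_{i=1}^nS(g(z_i),g(y_i)),\qquad \mathrm{SS}(g):=1-\bar S_g(\boldsymbol z)/\bar S_g(\boldsymbol w)$$

**Definition 1**: The predictions $\boldsymbol z$ *dominate* $\boldsymbol w$ over $\mathcal L\subseteq\mathcal G$ if $\bar S_g(\boldsymbol z)\le\bar S_g(\boldsymbol w)$ for all $g\in\mathcal L$.■

The next definition formalizes the practice of trying several transformations.

**Definition 2**: Let $V\subset(0,\infty)$ be finite. A set $\mathcal L\subseteq\mathcal G$ is a *complete list* for $(V,n)$ if dominance over $\mathcal L$ implies dominance over $\mathcal G$ on every test set with at most $n$ cases and all entries in $V$.■

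### 3.3 Miss counts

Let $V=\{v_0<\dots<v_m\}$ contain the entries of the test set. For $1\le k\le l\le m$, the *miss counts* of $\boldsymbol z$ are

$$M^+_{kl}(\boldsymbol z):=\#\{i:z_i\le v_{k-1},\ y_i\ge v_l\},\qquad M^-_{kl}(\boldsymbol z):=\#\{i:y_i\le v_{k-1},\ z_i\ge v_l\} \tag{3.4}$$

They count the underpredictions and overpredictions that span the whole band $[v_{k-1},v_l]$. We call $\kappa=(\pm,k,l)$ a *cell* and write $M_\kappa$ for its count. There are $m(m+1)$ cells.

For a monotone sequence $u_0,\dots,u_m$ in $J$, put $x_k:=|u_k-u_{k-1}|$ and $h_k:=|\varphi'(u_k)-\varphi'(u_{k-1})|$. Assign nonnegative *weights* to the cells by

$$W^+_{kk}:=B(u_{k-1},u_k),\quad W^-_{kk}:=B(u_k,u_{k-1}),\quad W^+_{kl}:=h_kx_l,\quad W^-_{kl}:=h_lx_k\quad(k<l) \tag{3.5}$$

Induction on $j$, using eq. (3.2) with $b=u_{j-1}$, gives for $i<j$

$$B(u_i,u_j)=\sum_{i<k\le l\le j}W^+_{kl},\qquad B(u_j,u_i)=\sum_{i<k\le l\le j}W^-_{kl} \tag{3.6}$$

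Now take $u_k=g(v_k)$ and sum over the test set. For increasing $g$,

$$n\bar S_g(\boldsymbol z)=\sum_{k\le l}\big(\tau M^+_{kl}(\boldsymbol z)W^+_{kl}+(1-\tau)M^-_{kl}(\boldsymbol z)W^-_{kl}\big) \tag{3.7}$$

For decreasing $g$, the factors $\tau$ and $1-\tau$ are exchanged.

**Running example 1.1**: Let each of the values $10$, $100$ and $1000$ be realized $j$ times. The predictions $\boldsymbol w$ are always one tenth of the realization. The predictions $\boldsymbol z$ are perfect, except that one realization of $1000$ is predicted as $1$. With $V=\{1,10,100,1000\}$, we have $M^+_{kl}(\boldsymbol z)=1$ for all $k\le l$ and $M^+_{kl}(\boldsymbol w)=j\,\mathbb 1(k=l)$. All counts $M^-_{kl}$ vanish.■

### 3.4 Asymmetry of a loss function

**Definition 3**: Let

$$R^+:=\sup_{a<c}\frac{B(a,c)}{B(c,a)},\qquad R^-:=\sup_{a>c}\frac{B(a,c)}{B(c,a)} \tag{3.8}$$

where $a,c\in J$. The *asymmetry index* is $R(\mathcal G^\uparrow):=\min\{R^+,R^-\}$ for increasing transformations and $R(\mathcal G^\updownarrow):=\max\{R^+,R^-\}$ for monotone transformations.■

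The reciprocal of $R(\mathcal G^\updownarrow)$ is the symmetry coefficient of [14]. *Reflection*, meaning the replacement of $\varphi(t)$ by $\varphi(-t)$, turns $B(z,y)$ into $B(-z,-y)$ and exchanges $R^+$ with $R^-$.

### 3.5 Computational complexity

In complexity statements, the base loss is fixed and the input is a test set with rational entries. A symmetric matrix $Q$ is *copositive* if $\boldsymbol x^{\mathrm T}Q\boldsymbol x\ge0$ for all $\boldsymbol x$ with nonnegative entries. A set of vertices of a graph is *independent* if it contains no edge. We use two published results.

**Theorem 1** ([18], [19], [20]):

a. For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish graphs on $m$ vertices that have an independent set of size at least $m^{1-\varepsilon}$ from those in which every independent set has size at most $m^\varepsilon$.

b. Deciding whether a symmetric rational matrix is copositive is coNP-complete.■

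Part (a) is the gap form of Håstad's theorem [18], as derandomized by Zuckerman [19]. Part (b) is due to [20].

## 4. Ranking predictions under all transformations

### 4.1 Characterizations of dominance

The first theorem treats losses with unbounded asymmetry. It is proved, like the remaining theorems, in Appendix B.

**Theorem 2**: Suppose that $R(\mathcal G)=\infty$.

a. The predictions $\boldsymbol z$ dominate $\boldsymbol w$ over $\mathcal G$ if and only if

$$M_\kappa(\boldsymbol z)\le M_\kappa(\boldsymbol w)\quad\text{for every cell }\kappa \tag{4.1}$$

This can be checked with $O(n^2)$ additions and comparisons.

b. If $\boldsymbol w\neq\boldsymbol y$, then

$$\inf_{g\in\mathcal G}\mathrm{SS}(g)=1-\max_\kappa\frac{M_\kappa(\boldsymbol z)}{M_\kappa(\boldsymbol w)} \tag{4.2}$$

where $0/0:=0$ and $j/0:=\infty$ for $j>0$.

c. For every $n$ and every $V$ with $m+1$ elements, there is a complete list with at most $m(m+1)$ members.■

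By eq. (3.7), condition (4.1) implies dominance for all $\varphi$, $\tau$ and $g$. Thus dominance over $\mathcal G$ for a single loss with infinite index implies dominance for every transformed Bregman and expectile loss.

The second theorem covers all remaining losses. The reversals in it can be produced by increasing, concave, analytic transformations of the form

$$g(t)=a+\sum_k b_k\frac{t}{t+c_k},\qquad b_k\ge0,\quad c_k>0 \tag{4.3}$$

**Theorem 3**: Suppose that $R(\mathcal G)<\infty$.

a. Deciding whether $\boldsymbol z$ dominates $\boldsymbol w$ over $\mathcal G$ is coNP-hard. More precisely, it is NP-hard to distinguish between test sets for which:

- (i) $\mathrm{SS}(g)\le-1/(2n)$ for some $g\in\mathcal G$ of the form (4.3);
- (ii) $\mathrm{SS}(g)\ge1/n$ for all $g\in\mathcal G$.

b. There are $\varepsilon>0$ and an integer $C$, depending only on $\varphi$, with the following property. If $V$ has $m+1$ elements and $m$ is large enough, every complete list for $(V,m^C)$ has at least $2^{m^\varepsilon}$ members.■

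Part (a) also gives hardness for any subclass of $\mathcal G$ that contains its members of the form (4.3), such as the increasing concave transformations. Together, the two theorems yield the main result.

**Corollary 1**: For every loss (3.1), complete lists of length polynomial in $|V|$ and $n$ exist if and only if $R(\mathcal G)=\infty$. If $\mathrm P\ne\mathrm{NP}$, the same condition is necessary and sufficient for dominance over $\mathcal G$ to be decidable in polynomial time.■

### 4.2 Applications to specific classes of loss functions

#### *4.2.1 Standard Bregman families*

If $\varphi$ is twice continuously differentiable, Taylor's formula gives, for $a<c$,

$$\frac{B(a,c)}{B(c,a)}=\frac{c-\bar t}{\bar t-a},\qquad \bar t:=\frac{\int_a^ct\,\varphi''(t)\,\mathrm dt}{\int_a^c\varphi''(t)\,\mathrm dt} \tag{4.4}$$

Hence $R^+\le1$ if $\varphi''$ is nondecreasing, and $R^-\le1$ if it is nonincreasing. *Every loss with monotone $\varphi''$ is therefore hard over $\mathcal G^\uparrow$.*

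For the homogeneous family $\varphi''(t)=t^{\beta-2}$ of [21], the ratio (4.4) is a positive continuous function of $a/c$ that tends to $1$ as $a/c\to1$. As $a/c\to0$, it tends to $1/(\beta-1)$ if $\beta>1$ and to $\infty$ if $\beta\le1$. Over $\mathcal G^\updownarrow$, this family thus changes regime at $\beta=1$.

For $\varphi=\exp$ and $\varphi=\cosh$, the ratio on $[0,c]$ tends to $0$ as $c\to\infty$, so $R^-=\infty$. For $\varphi''(t)=1/(t(1-t))$, the ratio on $[a,1/2]$ tends to $\infty$ as $a\to0$, so $R^+=\infty$. The last two generators are symmetric, and hence have $R^+=R^-$. Table 1 collects the conclusions.

Table 1. Complexity of dominance, for every $\tau\in(0,1)$.

| Base loss | $\varphi''(t)$ | $J$ | Increasing $g$ | Monotone $g$ |
|---|---|---|---|---|
| Squared error | $2$ | $\mathbb R$ | coNP-hard | coNP-hard |
| Homogeneous, $\beta>1$ | $t^{\beta-2}$ | $(0,\infty)$ | coNP-hard | coNP-hard |
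| Homogeneous, $\beta\le1$, including the Poisson ($\beta=1$) and gamma ($\beta=0$) deviances | $t^{\beta-2}$ | $(0,\infty)$ | coNP-hard | $O(n^2)$ |
| Exponential | $\exp(t)$ | $\mathbb R$ | coNP-hard | $O(n^2)$ |
| Hyperbolic cosine | $\cosh(t)$ | $\mathbb R$ | $O(n^2)$ | $O(n^2)$ |
| Binary Kullback-Leibler | $1/(t(1-t))$ | $(0,1)$ | $O(n^2)$ | $O(n^2)$ |

#### *4.2.2 Squared error and asymmetric quadratic loss functions*

For quadratic losses, the hard case has an exact description. Define the symmetric $m\times m$ matrix $Q$ by

$$Q_{kl}:=\tau\big(M^+_{kl}(\boldsymbol w)-M^+_{kl}(\boldsymbol z)\big)+(1-\tau)\big(M^-_{kl}(\boldsymbol w)-M^-_{kl}(\boldsymbol z)\big),\qquad k\le l \tag{4.5}$$

**Theorem 4**: Let $\varphi(t)=t^2$ on $J=\mathbb R$.

a. The predictions $\boldsymbol z$ dominate $\boldsymbol w$ over $\mathcal G^\uparrow$ if and only if $Q$ is copositive.

b. Every symmetric integer matrix equals $Q/\tau$ for some test set.

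c. For rational $\tau$, deciding dominance over $\mathcal G^\uparrow$ is coNP-complete.■

The diagonal of $Q/n$ is the difference of the two quantile Murphy curves of [4] at level $\tau$. So dominance under all transformed quantile losses asks for a nonnegative diagonal, while dominance under all transformed quadratic losses asks for copositivity of the same matrix.

**Running example 1.2**: Here $Q=\tau(jI-\mathbf 1\mathbf 1^{\mathrm T})$, where $I$ is the $3\times3$ identity matrix. Its diagonal is nonnegative for every $j\ge1$. By the Cauchy-Schwarz inequality, it is copositive exactly when $j\ge3$. Condition (4.1) fails for every $j$.■

#### *4.2.3 The Nash-Sutcliffe efficiency*

Hardness persists when the competitor is climatology. For nonconstant $\boldsymbol y$, the transformed Nash-Sutcliffe efficiency ([3], [22]) is

$$\mathrm{NSE}(g):=1-\frac{\sum_i(g(z_i)-g(y_i))^2}{\sum_i(g(y_i)-\bar g)^2},\qquad\bar g:=\frac1n\sum_ig(y_i) \tag{4.6}$$

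**Theorem 5**: Let $J=\mathbb R$. Given $\boldsymbol z$ and $\boldsymbol y$, deciding whether $\mathrm{NSE}(g)\ge0$ for all $g\in\mathcal G^\uparrow$ is coNP-complete.■

## 5. Applications

The running example compares a model that makes one large error with a model that makes many moderate ones. Its skill scores are available in closed form. Under the transformed absolute error, $\mathrm{SS}(g)=1-1/j$ for every $g$. Under the transformed squared error,

$$\mathrm{SS}(g)=1-\frac{(x_1+x_2+x_3)^2}{j(x_1^2+x_2^2+x_3^2)} \tag{5.1}$$

Table 2 lists some values. Its last row follows from eq. (4.2).

Table 2. Skill score of $\boldsymbol z$ relative to $\boldsymbol w$.

| Base loss | Transformation | $j=2$ | $j=3$ |
|---|---|---|---|
| Absolute error | any | 0.50 | 0.67 |
| Squared error | $t^2$ | 0.49 | 0.66 |
| Squared error | $t$ or $1/t$ | 0.39 | 0.59 |
| Squared error | $\sqrt t$ | 0.10 | 0.40 |
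| Squared error | $\log t$ (the worst case) | −0.50 | 0 |
| Poisson deviance | infimum over $\mathcal G^\updownarrow$ | $-\infty$ | $-\infty$ |

For $j=2$, four common transformations and the entire quantile Murphy diagram favor $\boldsymbol z$, yet the logarithm reverses the ranking. For $j=3$, no transformation reverses it under the squared error, but the skill under the Poisson deviance is unbounded below. Robustness to transformations is therefore specific to the base loss.

## 6. Discussion and future outlook

The miss counts provide a simple diagnostic. If they are ordered, the choices of $\varphi$, $\tau$ and $g$ cannot reverse the ranking. If they are not, the right-hand side of eq. (4.2) is still a lower bound on every skill score, by eq. (3.7). Theorem 2 identifies losses for which this bound is always sharp.

Theorem 3 is a worst-case statement about finite test sets. It does not prevent particular test sets from being easy, and it does not apply to one-parameter families such as the Box-Cox transformations. It gives hardness at precision of order $1/n$ in the skill score. The complexity of reaching a fixed precision remains open.

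Two further directions are inference for the population version of condition (4.1) and discontinuous bijections, which [3] also allows. For the latter, squared error dominance reduces to positive semidefiniteness of a quadratic form in the values $g(v_k)$, so a different classification is to be expected.

## 7. Conclusions

We determined which Bregman and expectile losses allow a model ranking to be checked efficiently against all monotone transformations. When the asymmetry index is infinite, a table of miss counts gives both the criterion and the worst-case skill score. When it is finite, the problem is coNP-hard and no short list of transformations is complete. The squared error and the Nash-Sutcliffe efficiency fall on the hard side.

## Appendix A Auxiliary results

Whenever $a<c$ are given, we write $X:=c-a$ and $Y:=\varphi'(c)-\varphi'(a)$.

**Lemma 1**: If $R^+=\infty$, then for every $\delta\in(0,1)$ there are continuity points $a<b<c$ of $\varphi'$ with

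$$(\varphi'(b)-\varphi'(a))(c-b)>(1-\delta)(\varphi'(c)-\varphi'(a))(c-a) \tag{A.1}$$

If $R^-=\infty$, the same holds with $a>b>c$.

**Proof**: By reflection, it suffices to treat $R^+=\infty$.

Suppose first that $\varphi'$ jumps at a point $\theta$. For small $s>0$, choose continuity points $a\in(\theta-s^2,\theta)$, $b\in(\theta,\theta+s^2)$ and $c\in(\theta+s,\theta+2s)$. As $s\to0$, both differences of $\varphi'$ in (A.1) tend to the size of the jump, and $(c-b)/(c-a)\to1$. This gives (A.1).

Suppose now that $\varphi'$ is continuous. By eq. (3.3) and $R^+=\infty$, there are $a<c$ with $B(c,a)<(\delta/2)^2XY$. By continuity, some $b\in(a,c)$ satisfies

$$(b-a)/X=(\varphi'(c)-\varphi'(b))/Y=:s$$

Eq. (3.2) gives $B(c,a)\ge s^2XY$, so $s<\delta/2$. The left-hand side of (A.1) equals $(1-s)^2XY>(1-\delta)XY$.■

Call a sequence *tame* if it is strictly increasing and $R^+<\infty$, or strictly decreasing and $R^-<\infty$. Let $R_0\ge1$ bound those of $R^+,R^-$ that are finite, and fix an integer $q\ge2\log_2(1+8R_0)$.

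**Lemma 2**: Suppose that $\min\{R^+,R^-\}<\infty$. Then $\varphi'$ is Hölder continuous on compact subintervals of $J$, and every tame sequence $t_0,\dots,t_r$ satisfies

$$B(t_0,t_r)\le r^q\sum_{i=1}^rB(t_{i-1},t_i) \tag{A.2}$$

**Proof**: By reflection, assume that $R^+\le R_0$ and that the sequence is increasing. Put $\gamma:=1/(2+2R_0)$. For $a<c$, eq. (3.3) gives

$$2\gamma XY\le B(c,a)=\int_a^c(\varphi'(c)-\varphi'(t))\,\mathrm dt\le\gamma XY+X\big(\varphi'(c)-\varphi'(a+\gamma X)\big)$$

Hence $\varphi'(a+\gamma X)-\varphi'(a)\le(1-\gamma)Y$. Iteration yields

$$\varphi'(a+\gamma^jX)-\varphi'(a)\le(1-\gamma)^j\big(\varphi'(a+X)-\varphi'(a)\big),\qquad j\ge0$$

When $a$ ranges over a compact subinterval, one small $X$ can be used throughout, and the last factor is bounded. Since $\varphi'$ is increasing, Hölder continuity follows.

Next let $a<b<c$. Put $h:=\varphi'(b)-\varphi'(a)$, $x:=c-b$, $d_1:=B(a,b)$, $d_2:=B(b,c)$ and $d:=d_1+d_2$. We claim that $hx\le8R_0d$, and we may assume that $hx>d$.

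Choose $a'\in(a,b)$ with $\varphi'(a')=\varphi'(a)+h/2$, and let $c':=b+x/2$. Write $\xi:=b-a'$ and $\zeta:=\varphi'(c')-\varphi'(b)$. Applying eq. (3.2) to the triples $(a,a',b)$, $(b,c',c)$ and $(a',b,c')$ gives

$$d_1\ge h\xi/2,\qquad d_2\ge\zeta x/2,\qquad B(a',c')\ge hx/4$$

In particular, $\zeta\xi\le4d_1d_2/(hx)\le d^2/(hx)\le d$. By eq. (3.3),

$$B(c',a')\le(h/2+\zeta)(\xi+x/2)-hx/4\le d_1+d_2+\zeta\xi\le2d$$

Thus $hx/4\le B(a',c')\le R_0B(c',a')\le2R_0d$, which proves the claim.

Eq. (3.2) now gives $B(a,c)\le(1+8R_0)(B(a,b)+B(b,c))$. Repeated halving of the sequence gives (A.2) with the constant $(1+8R_0)^{\lceil\log_2r\rceil}$. This is at most $r^q$, because $\lceil\log_2r\rceil\le2\log_2r$.■

For a monotone sequence $u_0,\dots,u_m$, keep the notation of eq. (3.5) and put

$$T:=B(u_0,u_m),\qquad d_k:=B(u_{k-1},u_k),\qquad D:=\sum_{k=1}^md_k$$

By eqs. (3.3) and (3.6),

$$d_k\le h_kx_k,\qquad h_kx_l\le T\quad(k<l) \tag{A.3}$$

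**Lemma 3**: Let $u_0,\dots,u_m$ be tame, with $m\ge4\cdot5^q+2$, and let $2\le r\le m$. Then at least one of the following holds:

a. $T\le4(5r)^qD$.

b. There is a set $A\subseteq\{1,\dots,m\}$ of $r$ indices such that $h_kx_l\ge m^{-(6q+6)}T$ for all $k<l$ in $A$.

**Proof**: Put $\eta:=m^{-(2q+2)}$. Call an index $k$ *heavy* if $d_k\ge\eta T$, and *light* otherwise. Split $\{1,\dots,m\}$ into consecutive blocks $C_1,\dots,C_s$, each with exactly $r$ heavy indices, except that the last has at most $r$. Call a pair $i<j$ *distant* if a whole block lies strictly between $i$ and $j$.

*Case 1: some distant pair has $h_ix_j\ge\eta T$.* Let $A$ be the set of heavy indices of a block between $i$ and $j$. This block is not the last, so $|A|=r$. Take $k<l$ in $A$. By (A.3), $h_kx_k\ge\eta T\ge\eta h_ix_k$, so $h_k\ge\eta h_i$. Likewise $h_lx_l\ge\eta T\ge\eta h_lx_j$, so $x_l\ge\eta x_j$. Hence $h_kx_l\ge\eta^2h_ix_j\ge\eta^3T$, which is (b).

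*Case 2: all distant pairs have $h_ix_j<\eta T$.* For a set $U$ of consecutive indices, write $B(U):=B(u_{\min U-1},u_{\max U})$. Let $U_\nu:=C_\nu\cup C_{\nu+1}$, with $C_{s+1}:=\emptyset$. Every pair $k\le l$ is distant or lies in some $U_\nu$. By eq. (3.6),

$$T\le\sum_{\nu=1}^sB(U_\nu)+m^2\eta T$$

Each $U_\nu$ consists of at most $2r$ heavy indices and at most $2r+1$ runs of light indices, hence of at most $5r$ pieces. By (A.2), a light run $U$ has $B(U)\le m^q|U|\eta T$. Applying (A.2) to the pieces gives

$$B(U_\nu)\le(5r)^q\Big(\sum_{k\in U_\nu}d_k+m^q|U_\nu|\eta T\Big)$$

Each index belongs to at most two of the sets $U_\nu$. Therefore

$$T\le2(5r)^qD+\big(2(5r)^qm^{q+1}+m^2\big)\eta T\le2(5r)^qD+\frac{2\cdot5^q+1}{m}\,T$$

The last term is at most $T/2$, and (a) follows.■

## Appendix B Proofs

**Proof of Theorem 2**: We first show that, for each cell $\kappa$ and each $\delta\in(0,1)$, some $g_{\kappa,\delta}\in\mathcal G$ puts more than a fraction $1-\delta$ of the total weight on $\kappa$.

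Take a triple $(a,b,c)$ from Lemma 1. For $\kappa=(+,k,l)$, set $u_j=a$ for $j<k$, $u_j=b$ for $k\le j<l$, and $u_j=c$ for $j\ge l$. For $\kappa=(-,k,l)$, exchange $a$ and $c$ in this definition.

By eqs. (3.3) and (3.6), the total weight is $(\varphi'(c)-\varphi'(a))(c-a)$. If $k<l$, the weight of $\kappa$ equals the left-hand side of (A.1). If $k=l$, it equals $B(a,c)$, which is at least as large by eq. (3.2). So $\kappa$ carries more than the fraction $1-\delta$.

If $\mathcal G=\mathcal G^\updownarrow$, a triple of either orientation will do. If $\mathcal G=\mathcal G^\uparrow$, both orientations are available, and we choose the one that makes $u$ nondecreasing. Since $a,b,c$ are continuity points of $\varphi'$, the strict inequality survives a small perturbation that makes $u$ strictly monotone. As $J$ is open, the assignment $v_j\mapsto u_j$ then extends to a function $g_{\kappa,\delta}\in\mathcal G$.

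Condition (4.1) implies dominance by eq. (3.7). Conversely, fix $\delta$ with $\min\{\tau,1-\tau\}(1-\delta)>n\delta$. All counts are integers in $[0,n]$. So if $M_\kappa(\boldsymbol z)>M_\kappa(\boldsymbol w)$, eq. (3.7) shows that $\bar S_g(\boldsymbol z)>\bar S_g(\boldsymbol w)$ for $g=g_{\kappa,\delta}$. This proves the equivalence in (a). It also proves (c), since these $m(m+1)$ functions depend on the test set only through $V$ and $n$. If $V$ is the set of entries, then $m<3n$, and two-dimensional cumulative sums give all counts in $O(n^2)$ operations.

For (b), eq. (3.7) bounds $\bar S_g(\boldsymbol z)/\bar S_g(\boldsymbol w)$ by the maximum in eq. (4.2). If $M_\kappa(\boldsymbol z)>0$, this ratio tends to $M_\kappa(\boldsymbol z)/M_\kappa(\boldsymbol w)$ along $g_{\kappa,\delta}$ as $\delta\to0$. If all $M_\kappa(\boldsymbol z)$ vanish, both sides of eq. (4.2) equal $1$.■

**Proof of Theorem 3**: Throughout, $m$ exceeds a constant that depends only on $\varphi$. Put

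$$\varepsilon:=\frac1{2q+2},\qquad r:=\lfloor m^\varepsilon\rfloor+1,\qquad\lambda:=8(5r)^q,\qquad P:=2m^{6q+6}$$

Then $\varepsilon\le1/4$, $2\le r\le m$ and $\lambda\le8\cdot10^qm^{1/2}$.

*Step 1: the test set of a graph.* Let $v_k:=4^{mk}$ for $0\le k\le m$. Set $p_k:=v_k$ if $R^+<\infty$, and $p_k:=v_{m-k}$ otherwise. Because $R(\mathcal G)<\infty$, the sequence $u_k:=g(p_k)$ is tame for every $g\in\mathcal G$.

To *charge* a pair $(i,j)$, $i\le j$, to a model means to add a case with realization $p_j$, in which that model predicts $p_i$ and the other predicts $p_j$. Given a graph on $\{1,\dots,m\}$ with edge set $E$, we make the following charges:

- the pair $(0,m)$ to $\boldsymbol z$, once;
- each pair $(k-1,k)$ to $\boldsymbol w$, $\lambda$ times;
- for each edge $k<l$, the pairs $(k-1,l)$ and $(k,l-1)$ to $\boldsymbol w$, and the pairs $(k-1,l-1)$ and $(k,l)$ to $\boldsymbol z$, each $P$ times.

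The test set has $n\le m^{6q+9}$ cases, whose entries are integers with $O(m^2)$ bits. It is constructed in polynomial time. By eq. (3.1),

$$B(u_{k-1},u_l)+B(u_k,u_{l-1})-B(u_{k-1},u_{l-1})-B(u_k,u_l)=h_kx_l \tag{B.1}$$

For a given $g$, all errors have the same sign and hence the same factor $\sigma\in\{\tau,1-\tau\}$. Consequently,

$$n\big(\bar S_g(\boldsymbol w)-\bar S_g(\boldsymbol z)\big)=\sigma\Phi,\qquad\Phi:=\lambda D+P\sum_{\{k<l\}\in E}h_kx_l-T \tag{B.2}$$

By eq. (3.6), each single loss is at most $\sigma T$, so $0<\bar S_g(\boldsymbol w)\le\sigma T$. Thus $\Phi\ge T$ implies $\mathrm{SS}(g)\ge1/n$, and $\Phi\le-T/2$ implies $\mathrm{SS}(g)\le-1/(2n)$.

*Step 2: if no independent set has size $r$, then (ii) holds.* Let $g\in\mathcal G$ and apply Lemma 3. In its case (a), $\lambda D\ge2T$. In its case (b), the set $A$ contains an edge $k<l$, for which $Ph_kx_l\ge2T$. In both cases $\Phi\ge T$.

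*Step 3: if an independent set $Z$ has size $s\ge m^{3/4}$, then (i) holds.* Fix $a<c$ in $J$, independently of $m$, and put $T_0:=\min\{B(a,c),B(c,a)\}>0$. By Lemma 2, $\varphi'$ is continuous. So there are $a=t_0<\dots<t_s=c$ with

$$\frac{t_j-t_{j-1}}X+\frac{\varphi'(t_j)-\varphi'(t_{j-1})}Y=\frac2s,\qquad1\le j\le s$$

The product of the two numerators is then at most $XY/s^2$.

Let $u^*_0,\dots,u^*_m$ run through the points $t_j$ in the same direction as $p$, advancing by one point at each index in $Z$ and staying constant elsewhere. For this sequence, every edge term in eq. (B.2) vanishes, because each edge has an endpoint outside $Z$. Moreover $T\ge T_0$, and $D\le XY/s$ by (A.3). Hence

$$0\le\Phi+T\le\lambda XY/s=O(m^{-1/4})$$

We now approximate $u^*$ by a transformation. List its terms in nondecreasing order as $a=a_0\le\dots\le a_m=c$, and define

$$g(t):=a+\sum_{k=1}^m(a_k-a_{k-1})\frac{t}{t+2^{-m}v_k}$$

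This function has the form (4.3) and takes values in $(a,c)$, so it belongs to $\mathcal G^\uparrow\subseteq\mathcal G$. At $t=v_j$, the $k$-th fraction is within $2^{-m}$ of $\mathbb 1(k\le j)$. Therefore $|g(p_k)-u^*_k|\le2^{-m}X$ for all $k$.

By Lemma 2, $B$ is Hölder continuous on $[a,c]^2$. Also, $\Phi$ is a signed sum of at most $m^{6q+9}$ values of $B$. Replacing $u^*_k$ by $g(p_k)$ thus changes $\Phi$ and $T$ by $o(1)$, uniformly over graphs. For large $m$, we obtain $\Phi\le-T/2$.

Since $r>m^\varepsilon$ and $m^{1-\varepsilon}\ge m^{3/4}$, Steps 2 and 3 reduce the problem in Theorem 1(a) to distinguishing (i) from (ii). This proves part (a).

*Step 4: complete lists.* Take $C:=6q+9$. The class $\mathcal G$ is invariant under precomposition with increasing homeomorphisms of $(0,\infty)$. We may therefore assume that $V$ consists of the values $v_k$ of Step 1. Let $\mathcal L$ be complete for $(V,m^C)$. For each $g\in\mathcal L$ that satisfies Lemma 3(b), fix one corresponding set $A(g)$.

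For $Z\subseteq\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$, consider the graph whose edges are all pairs not contained in $Z$. By Step 3, dominance over $\mathcal G$ fails on its test set. So some $g\in\mathcal L$ has $\Phi<0$. By the argument of Step 2, Lemma 3(a) fails for this $g$, and $A(g)$ contains no edge. As $r\ge2$, this means that $A(g)\subseteq Z$.

A fixed set of $r$ indices is contained in at most a fraction $2^{-r}$ of the sets $Z$. Hence $|\mathcal L|\ge2^r\ge2^{m^\varepsilon}$.■

**Proof of Theorem 4**: Here $W^\pm_{kk}=x_k^2$ and $W^\pm_{kl}=2x_kx_l$ for $k<l$. Eq. (3.7) becomes

$$n\big(\bar S_g(\boldsymbol w)-\bar S_g(\boldsymbol z)\big)=\boldsymbol x^{\mathrm T}Q\boldsymbol x$$

As $g$ ranges over $\mathcal G^\uparrow$, the vector $\boldsymbol x$ ranges over $(0,\infty)^m$. Part (a) follows by continuity.

For (b), use the charges of Step 1 with $p_k=v_k$. Charging $(k-1,k)$ to $\boldsymbol w$ adds $\tau x_k^2$ to the quadratic form. The four charges in eq. (B.1) add $2\tau x_kx_l$. Exchanging the models changes the signs, and these operations generate $\tau$ times any symmetric integer matrix.

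For (c), membership in coNP follows from (a) and Theorem 1(b). Hardness follows from Theorem 3, since $R^+=R^-=1$.■

**Proof of Theorem 5**: The denominator in eq. (4.6) minus the numerator is a quadratic form in $\boldsymbol x$ with rational coefficients computable in polynomial time. Membership in coNP follows from Theorem 1(b).

For hardness, take an instance of Theorem 4(c) with $\tau=1/2$ and $m\ge1$. For distinct $k,l\in\{0,\dots,m\}$, let

$$e_{kl}:=\#\{i:w_i=v_k,\ y_i=v_l\}-\#\{i:z_i=v_k,\ y_i=v_l\}\in[-n,n]$$

With $u_k=g(v_k)$, dominance means that $\sum_{k\ne l}e_{kl}(u_k-u_l)^2\ge0$ for all $g\in\mathcal G^\uparrow$.

Build a new test set for a single model. Each $v_l$ is realized $2n(m+1)$ times. For each $k\ne l$, the prediction is $v_k$ in $n-e_{kl}$ of these cases. This uses at most $2nm$ of them, and the others are predicted perfectly.

The numerator in eq. (4.6) is then $\sum_{k\ne l}(n-e_{kl})(u_k-u_l)^2$. With $\bar u$ the mean of $u_0,\dots,u_m$, the denominator is

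$$2n(m+1)\sum_{l=0}^m(u_l-\bar u)^2=n\sum_{k\ne l}(u_k-u_l)^2$$

Hence $\mathrm{NSE}(g)\ge0$ if and only if $\sum_{k\ne l}e_{kl}(u_k-u_l)^2\ge0$.■
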